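# Exact Local Stability Limits of Payoff-Based Higher-Order Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payoff-based higher-order replicator dynamics (RD) pass payoffs through a transfer function $G(s)=1/s+g(s)$ and then through the softmax map. For stable, strictly proper rational filters $g$, Abdelraouf, Gupta, and Shamma proved that passivity of $g$ is necessary for local stability in all strictly contractive games. This paper finds the necessary and sufficient condition. For $g\not\equiv0$, the Nash equilibrium of every continuously differentiable strictly contractive game, with any number of strategies, is locally asymptotically stable if and only if $g(0)>0$ and $\operatorname{Re}g(j\omega)>0$ at every $\omega>0$ with $G(j\omega)\ne0$. First, we prove sufficiency, including for singular and boundary equilibria. Second, for every nonzero passive filter violating the condition, we construct a game in this class whose equilibrium is a limit of periodic orbits. Finally, we give an explicit passive filter that makes the equilibrium of zero-sum rock–paper–scissors unstable.

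## I. Introduction

In a population game, the distribution of strategies determines the payoffs, and a learning rule uses those payoffs to update the distribution [1]. Contractive games [2] suit the analysis of this feedback loop because contractivity acts as a passivity property of the game. This observation has produced convergence results for many learning rules [3], [4].

Replicator dynamics (RD) integrate the payoffs and apply the softmax map. Their payoff-based higher-order variants, which include anticipatory RD [5], replace the integrator by $G(s)=1/s+g(s)$. Standard RD converges in strictly contractive games, so it is natural to ask which filters $g$ preserve this property locally.

Mabrok and Shamma [6] showed that nonpassive learning rules can be destabilized by *dynamic* contractive games. For static games, Abdelraouf, Gupta, and Shamma gave strict passivity of $g$ as a sufficient condition for local stability of isolated interior equilibria [7, Thm. 2]. Their argument uses linearization, which is conclusive when the reduced Jacobian of the game is nonsingular. They subsequently proved that passivity is necessary [8, Thm. 1]. These results leave open the filters that are passive but not strictly passive, and they do not address boundary equilibria.

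This paper makes three contributions, all for stable, strictly proper rational filters $g\not\equiv0$ and strictly contractive $C^1$ games. First, we characterize universal local asymptotic stability (Section III). Passivity is the exact condition for interior equilibria of matrix games, but not for nonlinear games. If $G$ has no imaginary zeros, the exact condition over all games and equilibria is strict passivity. Second, we prove sufficiency by a Lyapunov argument that needs neither interiority nor a nonsingular Jacobian (Section IV). Third, we identify two nonlinear mechanisms by which passive filters fail. One acts near interior equilibria (Section V), and the other near a vertex (Section VI).

The proofs use several established ideas: the relative entropy Lyapunov function of RD [1], the comparison of nearby softmax Jacobians as in [9], harmonic balance [10], and rotating waves in symmetric systems [11]. Building a monotone nonlinearity around a periodic signal is familiar from absolute stability theory [12], [13].

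**Notation:** The probability simplex is $\Delta_n$, its tangent space is $\mathcal Z=\{z:\mathbf 1^\top z=0\}$, and the columns of $N$ are an orthonormal basis of $\mathcal Z$. The softmax map is $\sigma(z)_l=e^{z_l}/\sum_i e^{z_i}$. Its Jacobian at $x=\sigma(z)$ is $Q(x)=\operatorname{diag}(x)-xx^\top$, and $0\preceq Q(x)\preceq I$. We write $|\cdot|$ for the Euclidean norm, $\operatorname{sym}F=(F+F^\top)/2$, and $j=\sqrt{-1}$. Positive constants $c,C$ may change from line to line.

## II. Preliminaries

*a) Passivity.* A stable scalar transfer function $g$ is passive if $\operatorname{Re}g(j\omega)\ge0$ for all real $\omega$. It is strictly passive if this inequality is always strict. We use two forms of the Kalman–Yakubovich–Popov lemma.

- **(K1)** [14, Lemma 6.2] If $(A,B,C)$ is a minimal realization of a passive strictly proper function, there is $P\succ0$ with $PA+A^\top P\preceq0$ and $PB=C^\top$.
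- **(K2)** [15] Let $\dot\chi=A\chi+Bu$ with $A$ Hurwitz, and let $\Phi(\chi,u)$ be a real quadratic form. Suppose its Hermitian extension satisfies $\Phi((j\omega I-A)^{-1}Bu,u)>0$ for all $u\ne0$ and $\omega\in\mathbb R\cup\{\infty\}$. Then $\Phi-\dot S$ is positive definite in $(\chi,u)$ for some quadratic form $S(\chi)$.

*b) Population games.* A game is a $C^1$ map $\mathcal G:\Delta_n\to\mathbb R^n$. It is a matrix game if it is linear. A state $x^*$ is a Nash equilibrium (NE) if $(x-x^*)^\top\mathcal G(x^*)\le0$ for all $x\in\Delta_n$. The game is strictly contractive if
$$(x-x')^\top(\mathcal G(x)-\mathcal G(x'))<0\qquad\text{for }x\ne x',$$
and it then has a unique NE. An interior NE is *regular* if $\widetilde F=N^\top\nabla\mathcal G(x^*)N$ is nonsingular, and *singular* otherwise.

*c) Higher-order replicator dynamics.* For each strategy $l$, the closed loop is
$$\dot r_l=p_l,\quad \dot\xi_l=A_g\xi_l+B_gp_l,\quad z_l=r_l+C_g\xi_l,\quad x=\sigma(z),\quad p=\mathcal G(x).\tag{1}$$
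The standing assumption of [8] is in force throughout.

**Assumption 1.** The filter $g(s)=C_g(sI_m-A_g)^{-1}B_g$ is given by a real minimal realization with $A_g$ Hurwitz.

Since $\dot x=Q(x)\dot z$, system (1) is autonomous in $(x,\xi)$. Put $\xi_l^*=-A_g^{-1}B_g\mathcal G_l(x^*)$. We call an NE $x^*$ *locally asymptotically stable* (LAS) if $(x^*,\xi^*)$ is Lyapunov stable and locally attractive for initial conditions with $x(0)\in\operatorname{Int}(\Delta_n)$.

We call $x^*$ a *limit of periodic orbits* if there are nonconstant periodic solutions $(x,\xi)$ with $\max_t|x(t)-x^*|$ arbitrarily small. On a periodic solution, $\max|\xi-\xi^*|\le C\max|x-x^*|$, so such an NE is not LAS.

**Definition 1.** A frequency $\omega>0$ is *critical* if $\operatorname{Re}g(j\omega)\le0$ and $G(j\omega)\ne0$.

Since $\operatorname{Re}G(j\omega)=\operatorname{Re}g(j\omega)$, a filter without critical frequencies is passive. If $g\not\equiv0$, the rational function $\operatorname{Re}g(j\omega)$ is not identically zero: otherwise $g(s)=-g(-s)$ would have no poles. Thus a nonzero passive filter has finitely many critical frequencies. For passive $g$, the minimum principle also gives
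$$\operatorname{Re}G(s)\ge\operatorname{Re}(1/s)>0\qquad(\operatorname{Re}s>0).\tag{2}$$

## III. Exact Conditions for Universal Local Stability in Strictly Contractive Games

The result of [8, Thm. 1] is that, if $g$ is not passive, then for each $n\ge3$ some strictly contractive matrix game has an unstable interior NE. Our main theorem completes it.

**Theorem 1.** Let $g\not\equiv0$ satisfy Assumption 1, and let the number of strategies be arbitrary.

1. Every interior NE of every strictly contractive matrix game is LAS if and only if $g$ is passive.
2. Every regular interior NE of every strictly contractive $C^1$ game is LAS if and only if $g$ has no critical frequency.
3. The NE of every strictly contractive $C^1$ game is LAS if and only if $g$ has no critical frequency and $g(0)>0$.

Part 1 also holds for each fixed $n\ge3$. So does part 2 if $G$ has no imaginary zeros.

*Proof.* We prove the linear statements here and use Theorems 2, 3, and 5 below for the rest.

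Let $g$ be passive and $x^*$ a regular interior NE. The average of the states $\xi_l$ obeys a stable linear equation and does not affect $x$. Linearize the remaining dynamics, with $r$ taken modulo $\mathbf 1$. Put $\widetilde Q=N^\top Q(x^*)N\succ0$. Triangularizing $\widetilde F\widetilde Q$ gives the characteristic polynomial
$$\prod_{\lambda}s\det(sI-A_g)\,\bigl(1-\lambda G(s)\bigr),\tag{3}$$
where $\lambda$ runs over the eigenvalues of $\widetilde F\widetilde Q$. This matrix is similar to $\widetilde Q^{1/2}\widetilde F\widetilde Q^{1/2}$, so $\lambda\ne0$ and $\operatorname{Re}\lambda\le0$.

Zero is not a root of (3). Any other root with $\operatorname{Re}s\ge0$ satisfies $G(s)=1/\lambda$. By (2) and passivity, this forces $s=\pm j\omega$ with $\omega$ critical, and $\operatorname{Re}\lambda=0$. Sufficiency in part 2 follows. In a strictly contractive matrix game $\operatorname{sym}\widetilde F\prec0$, so an interior NE is regular and $\operatorname{Re}\lambda<0$. This gives sufficiency in part 1. Sufficiency in part 3 is Theorem 2.

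If $g$ is not passive, all three stability properties fail by [8, Thm. 1]. If $g$ is passive and has a critical frequency, those in parts 2 and 3 fail by Theorem 3. That theorem applies to all $n\ge3$ when $G$ has no imaginary zeros. Finally, a passive filter has $g(0)\ge0$, and Theorem 5 treats $g(0)=0$. ∎

Standard RD, $g\equiv0$, has all three stability properties [1], although every frequency is critical for it. It is therefore the only exception to the criterion.

**Example 1.** Consider
$$g(s)=\kappa\,\frac{2s^2+s+1}{2s^3+3s^2+3s+4},\qquad\kappa\ge0.$$
Its denominator $d(s)$ is Hurwitz, and $\operatorname{Re}g(j\omega)=4\kappa(1-\omega^2)^2/|d(j\omega)|^2$. Every member of the family is passive and none is strictly passive. Since $G(j)=(\kappa-1)j$ and $g(0)=\kappa/4$, the property in part 3 holds exactly for $\kappa\in\{0,1\}$. Thus the zeros of $G$ cannot be omitted from the criterion.

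## IV. Local Stability of Singular and Boundary Equilibria

At singular or boundary equilibria, the linearization may have zero eigenvalues. We therefore combine relative entropy with storage functions weighted by $Q(x)$.

**Theorem 2.** If $g$ has no critical frequency and $g(0)>0$, then the NE of every strictly contractive $C^1$ game is LAS under (1).

*Proof.* Let $L$ be a Lipschitz constant of $\mathcal G$.

*Step 1: Scalar storage functions.* Consider
$$\dot\eta=A_g\eta+B_gq,\qquad \dot q=v,\qquad w=C_g\eta,\qquad \zeta=q+\dot w,$$
with $q$ scalar. By (K1), there are quadratic forms $S_0(\eta)$, positive definite, and $R(\eta)\ge0$ such that
$$\dot S_0=qw-R.\tag{4}$$
For $\eta=(j\omega I-A_g)^{-1}B_gq$, this identity gives $R(\eta)=\operatorname{Re}g(j\omega)|q|^2$.

The function $\omega^2-2L^2|1+j\omega g(j\omega)|^2$ is positive for large $|\omega|$. It is also positive at each zero of $\operatorname{Re}g(j\omega)$, because there $\omega\ne0$ and $1+j\omega g(j\omega)=j\omega G(j\omega)=0$. By compactness, some $\gamma\ge1$ satisfies
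$$\omega^2-2L^2|1+j\omega g(j\omega)|^2+\gamma\operatorname{Re}g(j\omega)>0\qquad(\omega\in\mathbb R).$$
Apply (K2) to $\Phi=v^2-2L^2\zeta^2+\gamma R$, with state $(\eta,q)$ and input $u=v+q$. The state matrix is then Hurwitz, and $\Phi=|u|^2$ at $\omega=\infty$. We obtain a quadratic form $S_1(\eta,q)$ and $\kappa>0$ with
$$\dot S_1\le v^2-2L^2\zeta^2+\gamma R-\kappa(|\eta|^2+q^2).\tag{5}$$

*Step 2: Estimates along (1).* Subtract a common constant from the payoffs so that $p^*=\mathcal G(x^*)$ satisfies $p^*\le0$ and $x^{*\top}p^*=0$. Set
$$q=p-p^*,\quad \eta=\xi-\xi^*,\quad w_l=C_g\eta_l,\quad \zeta=q+\dot w,\quad \ell=-x^\top p^*\ge0.$$
Then $\dot z=p^*+\zeta$. We work where $\delta:=|\eta|+|x-x^*|\le1$, so that $|q|,|w|,|\zeta|,\ell\le C\delta$.

Let $\langle a,b\rangle_x=a^\top Q(x)b$ be the covariance under $x$, with seminorm $|\cdot|_x$. For a quadratic form $S$ from Step 1, let $S^x$ be obtained by replacing each product of scalars by the covariance of the corresponding $n$-vectors. Writing $Q(x)$ as a sum of positive semidefinite rank-one matrices shows that (4) and (5) hold for these forms when $x$ is frozen. Put $E=(|\eta|^2+q^2)^x$.

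The motion of $x$ changes $\langle a,b\rangle_x$ at the rate
$$\sum_lx_l(a_l-x^\top a)(b_l-x^\top b)(\dot z_l-x^\top\dot z).$$
Since $\sum_lx_l|p_l^*-x^\top p^*|\le2\ell$, its absolute value is at most $2|\zeta||a|_x|b|_x+8|a||b|\ell$. The motion of $x$ therefore adds at most $C\delta(E+\ell)$ to the derivatives of $S_0^x$ and $S_1^x$. Moreover,
$$|\dot q|_x^2\le L^2|Q(x)(\zeta+p^*)|^2\le2L^2|\zeta|_x^2+8L^2\ell^2.\tag{6}$$

Let $\tilde x=\sigma(z-w)$. For $0\le s\le1$, the ratios $\sigma(z-sw)_l/x_l$ lie in $[e^{-2|w|},e^{2|w|}]$. Because $|a|_x^2=\min_{t}\sum_lx_l(a_l-t)^2$, it follows that
$$e^{-2|w|}Q(x)\preceq Q(\sigma(z-sw))\preceq e^{2|w|}Q(x).$$
These bounds and $\tilde x-x=-\int_0^1Q(\sigma(z-sw))w\,ds$ give
$$|q^\top(\tilde x-x)+\langle q,w\rangle_x|\le C\delta E,\qquad |p^{*\top}(\tilde x-x)|\le C\delta\ell,\qquad|\tilde x-x|\le C|w|_x.\tag{7}$$

*Step 3: A Lyapunov function.* Let $D=\sum_lx_l^*\log(x_l^*/\tilde x_l)$. Since $\frac{d}{dt}(z-w)=p$, (7) yields
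$$\dot D=p^\top(\tilde x-x^*)\le q^\top(x-x^*)-\ell-\langle q,w\rangle_x+C\delta(E+\ell).$$
Pinsker's inequality and (7) give $|x-x^*|^2\le C(D+S_0^x)$. As $|q|_x\le L|x-x^*|$, we also have $|S_1^x|\le C(D+S_0^x)$. We can thus fix $0<\alpha\le1/\gamma$ such that
$$V:=D+S_0^x+\alpha S_1^x\ge c|x-x^*|^2.$$
By (4)–(6), there is $\delta_0>0$ such that, whenever $\delta\le\delta_0$,
$$\dot V\le q^\top(x-x^*)-\ell-\alpha\kappa E+C\delta(E+\ell)\le q^\top(x-x^*)\le0.$$

As long as $\delta\le\delta_0$, we therefore have $|x(t)-x^*|^2\le V(0)/c$. Since $A_g$ is Hurwitz, also $|\eta(t)|\le C(|\eta(0)|+V(0)^{1/2})$. The function $V$ tends to zero at $(x^*,\xi^*)$. Solutions starting close enough thus never reach $\delta=\delta_0$, and the equilibrium is Lyapunov stable.

Along these solutions, $q^\top(x-x^*)$ is integrable and uniformly continuous in time, so it tends to zero. Strict contractivity gives $x\to x^*$, and then $\eta\to0$. ∎

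## V. Oscillations at a Critical Frequency

At a critical frequency, a passive filter provides no damping. The softmax map generates higher harmonics of an oscillation at this frequency, and we show that these can sustain it.

**Theorem 3.** Let $g\not\equiv0$ be passive and have a critical frequency. Let $\omega$ be the largest one, and let $K\ge2$ be the least integer with $G(jK\omega)\ne0$. For every $n\ge K+1$, some strictly contractive $C^1$ game with $n$ strategies has a regular interior NE that is a limit of periodic orbits of (1).

Note that $K=2$ unless $G(2j\omega)=0$. Counting the zeros of $G$ gives $K\le m/2+2$ in all cases.

The proof uses two lemmas, which are needed again in Section VI. Write $u_k$ for the Fourier coefficients of a real $2\pi$-periodic function $u$. Let $\mathcal W_s$ be the Banach algebra with norm $\|u\|=\sum_k(1+|k|)^s|u_k|$. Put $\theta_l=2\pi l/n$ and
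$$(\mathcal Au)(\theta)=\frac1n\sum_{l=1}^nu(\theta+\theta_l).$$
The operator $\mathcal A$ retains the harmonics divisible by $n$, so it has norm one.

Given an $n$-periodic sequence with $\mu_{-k}=\bar\mu_k$ and $\mu_0=0$, let $M$ be the real circulant matrix with eigenvalue $\mu_k$ on $v^k=(e^{jk\theta_l})_l$. Give strategies $1,\dots,n$ the payoff vector $(n/\varrho)M(x_1,\dots,x_n)^\top$. We consider two settings:

- **(I)** There are no other strategies, $\varrho=1$, and $X=e^u/\mathcal Ae^u$.
- **(B)** One additional strategy has payoff zero, $\varrho>0$, and $X=e^u/(1+\varrho\mathcal Ae^u)$.

**Lemma 1.** Let $\omega>0$ and $G_k=G(jk\omega)$. In either setting, suppose that $u\in\mathcal W_0$ has $u_0=0$ and
$$u_k=G_k\mu_kX_k\qquad(k\ne0).\tag{8}$$
Then (1) has a periodic solution with $x_l(t)=(\varrho/n)X(\omega t+\theta_l)$ for $l\le n$, and
$$\sum_{k\ge1}k\operatorname{Im}(G_k\mu_k)|X_k|^2=0.\tag{9}$$

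*Proof.* By Wiener's lemma, $X\in\mathcal W_0$. The payoffs along the proposed solution are $p_l=\sum_k\mu_kX_ke^{jk(\omega t+\theta_l)}$ and have zero mean. By (8), a periodic response of $G$ to $p_l$ is $z_l=u(\omega t+\theta_l)+\log(\varrho/n)$. In setting (B), give the additional strategy score zero. Then $\sigma(z)=x$.

Since $kG_k$ is bounded, $u$ is $C^1$. The function $\mathcal A(u'X)$ is the derivative of $\log\mathcal Ae^u$ in (I), and of $\varrho^{-1}\log(1+\varrho\mathcal Ae^u)$ in (B). Hence $\int_0^{2\pi}u'X=0$, which is (9) by Parseval's identity. ∎

The second lemma places periodic orbits from different games in one game.

**Lemma 2.** Let $f_i$ be $C^1$ vector fields on a closed Euclidean unit ball $\mathbb B$, with $f_i(0)=0$ and $\operatorname{sym}\nabla f_i\prec0$ on $\mathbb B$. Suppose that $\nabla f_i$ converges uniformly to a constant matrix $F_0$. Let $\Gamma_i\subset\mathbb B\setminus\{0\}$ be nonempty compact sets shrinking to $0$. Then there is a $C^1$ field $f$ with $f(0)=0$, $\nabla f(0)=F_0$, and
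$$(y-y')^\top(f(y)-f(y'))<0\qquad(y\ne y'),$$
such that $f=f_i$ on $\Gamma_i$ for infinitely many $i$.

*Proof.* Choose $a_i>0$ with $\operatorname{sym}\nabla f_i\preceq-a_iI$. Set
$$\delta_i=\max_{\mathbb B}\|\nabla f_i-F_0\|,\qquad \alpha_i=\min_{\Gamma_i}|y|,\qquad \rho_i=\max_{\Gamma_i}|y|.$$
Pass to a subsequence along which $\delta_i\le1$ is nonincreasing and $\rho_{i+1}\le c_0\alpha_i\min(1,a_i)$. Here $c_0\le1/5$ is a small absolute constant.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Fix also a smooth nondecreasing $\psi$ that vanishes on $[0,3/2]$, is constant on $[4,\infty)$, and satisfies $\psi'(r)\ge1$ and $\psi(r)\ge r$ on $[2,3]$. The field $\Psi(y)=\psi(|y|)y/|y|$ and its Jacobian are bounded. The Jacobian is symmetric with eigenvalues $\psi'(|y|)$ and $\psi(|y|)/|y|$. Thus $\nabla\Psi\succeq0$ everywhere, and $\nabla\Psi\succeq I$ for $2\le|y|\le3$.

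Let $\Lambda=6\max|\chi'|$. On the shell $\rho\le|y|\le\rho_i$, where $\rho=\rho_{i+1}$, define
$$f=f_{i+1}+\chi\!\left(\frac{|y|}\rho\right)(f_i-f_{i+1})-\Lambda\delta_i\rho\left[1-\chi\!\left(\frac{3|y|}{\alpha_i}\right)\right]\Psi\!\left(\frac y\rho\right).$$
This equals $f_{i+1}$ for $|y|\le3\rho/2$ and $f_i$ for $|y|\ge\alpha_i$. The pieces therefore join in a $C^1$ way, and $f=f_i$ on $\Gamma_i$. For $|y|\ge\rho_1$, put $f=f_1$.

The Jacobian consists of a convex combination of $\nabla f_i$ and $\nabla f_{i+1}$, a nonpositive multiple of $\nabla\Psi$, and two terms from differentiating the cutoffs.

- The first cutoff term is supported in $2\rho\le|y|\le3\rho$. Its norm is at most $\Lambda\delta_i$, because $|f_i-f_{i+1}|\le2\delta_i|y|$. The bracket equals one there, so $-\Lambda\delta_i\nabla\Psi$ absorbs this term.
- The second has norm at most $C\rho/\alpha_i\le a_i/2$. On its support, the convex combination equals $\nabla f_i$.

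Hence $\operatorname{sym}\nabla f\prec0$ away from $0$. On the shell, $\|\nabla f-F_0\|\le C\delta_i$ and $|f(y)-F_0y|\le C\delta_i|y|$. Setting $f(0)=0$ thus gives a $C^1$ field with $\nabla f(0)=F_0$. Integration along segments proves the strict inequality. ∎

*Proof of Theorem 3.* Write $G_1=1/(j\beta)$, where $\beta$ is real and nonzero. By maximality of $\omega$, for each $|k|\ge2$ either $G_k=0$ or $\operatorname{Re}G_k>0$. In particular, $\operatorname{Re}G_K>0$.

*Step 1: A branch of periodic solutions.* Take $n=K+1$ in setting (I). Let $\mu_1=\mu$, $\mu_{-1}=\bar\mu$, and $\mu_k=-1$ for $k\not\equiv0,\pm1\pmod n$. At $\mu=j\beta$, all $\mu_k$ have nonpositive real part, so $G_k\mu_k\ne1$ for $|k|\ge2$. Since $G_k\to0$, these numbers stay uniformly away from $1$ for $\mu$ near $j\beta$.

Near $0\in\mathcal W_0$, write $X=1+u-\mathcal Au+\mathcal N(u)$, where $\mathcal N$ is analytic and vanishes to second order. We seek $u=2\varepsilon\cos\theta+h$, with $h$ containing only harmonics $|k|\ge2$. By the implicit function theorem, the equations
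$$h_k=\frac{G_k\mu_k}{1-G_k\mu_k}\,\mathcal N(u)_k\qquad(|k|\ge2)\tag{10}$$
have a solution $h=O(\varepsilon^2)$ that is real analytic in $(\varepsilon,\mu)$. It satisfies $\mathcal Au=0$, because $\mu_k=0$ when $n$ divides $k$. Thus, for $|k|\ge2$,
$$X_k=\frac{\mathcal N(u)_k}{1-G_k\mu_k},$$
and (8) holds.

For $k=1$, equation (8) reads $\mu(1+\mathcal N(u)_1/\varepsilon)=j\beta$. The quotient is analytic and vanishes at $\varepsilon=0$. A second application of the implicit function theorem gives a solution $\mu(\varepsilon)=-a+jb$ tending to $j\beta$.

*Step 2: The sign of $a$.* Put $u^0=2\varepsilon\cos\theta$. The coefficient of $\varepsilon^i$ in $e^{u^0}$ is a trigonometric polynomial of degree $i$. Hence $\mathcal Ae^{u^0}$ differs from a constant $1+O(\varepsilon^2)$ by $O(\varepsilon^{K+1})$. It follows that
$$\mathcal N(u^0)_K=\frac{\varepsilon^K}{K!}+O(\varepsilon^{K+1}),\qquad\sum_{k>K}|\mathcal N(u^0)_k|=O(\varepsilon^{K+1}).$$
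Also, $\|\mathcal N(u)-\mathcal N(u^0)\|\le C\varepsilon\|h\|$. Since $G_k=0$ for $2\le|k|<K$, (10) gives $\|h\|\le C(\varepsilon^K+\varepsilon\|h\|)$, so $h=O(\varepsilon^K)$. Using $K\equiv-1\pmod n$, we obtain
$$X_1=\varepsilon+O(\varepsilon^2),\qquad X_K=\frac{\varepsilon^K(1+o(1))}{K!\,(1+j\beta G_K)},\qquad\sum_{k>K}|X_k|=O(\varepsilon^{K+1}).$$
Now $\operatorname{Im}(G_1\mu)=a/\beta$, while $\operatorname{Im}(G_K\bar\mu)\to-\beta\operatorname{Re}G_K$. Substitution in (9), with $kG_k$ bounded, yields
$$a=\frac{K\beta^2\operatorname{Re}g(jK\omega)}{(K!)^2\,|1+j\beta G_K|^2}\,\varepsilon^{2K-2}(1+o(1))>0.\tag{11}$$

*Step 3: A single game.* Use the coordinate $y=x-\mathbf 1/n\in\mathcal Z$. The matrix $M$ is normal, so (11) shows that $f_\varepsilon(y)=nMy$ has $\operatorname{sym}\nabla f_\varepsilon\prec0$ on $\mathcal Z$. As $\varepsilon\to0$, these Jacobians converge to a matrix $F_0$ that is nonsingular on $\mathcal Z$. The periodic orbits from Lemma 1 satisfy
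$$y_l(t)=\frac{2\varepsilon}{n}\cos(\omega t+\theta_l)+O(\varepsilon^2),$$
so they avoid $0$ and shrink to it. Lemma 2 provides the required game $\mathcal G(x)=f(x-\mathbf 1/n)$.

To add a strategy, split strategy $n$ into two copies with masses $x_n,x_{n+1}$. Evaluate the original payoffs at the state in which the copies are merged. Then subtract $x_n-x_{n+1}$ from the payoff of the first copy and add it to that of the second. This preserves strict contractivity and regularity. Every solution lifts to one with equal copies, each with score $z_n-\log2$. Repeating the construction covers all $n\ge K+1$. ∎

Under a nondegeneracy condition, the NE is even Lyapunov unstable in explicit three-strategy games.

**Theorem 4.** In the setting of Theorem 3, suppose that $G(2j\omega)\ne0$ and that $|G(j\omega')|\ne|G(j\omega)|$ for every other critical frequency $\omega'$. Write $G(j\omega)=1/(j\beta)$ and $x^*=\mathbf 1/3$. For all sufficiently small $\tau\ge0$, the NE $x^*$ is unstable in
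$$\mathcal G(x)=\sqrt3\,\beta\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}x-\tau|x-x^*|^2(x-x^*).\tag{12}$$
This game is zero-sum rock–paper–scissors for $\tau=0$ and is strictly contractive for $\tau>0$.

*Proof.* The matrix is skew-symmetric and the cubic term is the gradient of a strictly concave function when $\tau>0$. This proves the last statement.

The matrix in (12) is the matrix $3M$ of the preceding proof at $\mu=j\beta$. Let $\mu$ vary near this value. The two factors of (3) then correspond to $\mu$ and $\bar\mu$, and their roots are conjugate.

By (2) and the hypothesis, the only solution of $G(s)=1/(j\beta)$ with $\operatorname{Re}s\ge0$ is $s=j\omega$. Moreover, $G'(j\omega)$ is real and positive. Otherwise the leading term of $G(s)-G(j\omega)$ would make $\operatorname{Re}G$ negative somewhere in the right half-plane. The root is therefore simple and continues to an eigenvalue $\lambda(\mu)$ with
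$$\lambda'(j\beta)=\frac1{\beta^2G'(j\omega)}>0.$$
By (2), $\operatorname{Re}\lambda(jb)\le0$ for real $b$ near $\beta$. Hence $\operatorname{Re}\lambda(-a+jb)\le-ca$ for small $a\ge0$.

At $\mu=j\beta$ there is thus one simple imaginary pair, and all other eigenvalues are stable. The center manifold and Hopf normal form theorems [16, Chs. 3 and 5] give a two-dimensional locally invariant manifold containing all small periodic orbits. In a complex coordinate $w$ on it,
$$\dot w=\lambda(\mu)w+c_1(\mu,\tau)w|w|^2+O(|w|^4),$$
with $c_1$ continuous and the remainder uniform in the parameters.

For $\tau=0$ and $\mu=\mu(\varepsilon)$, we have constructed a nonconstant periodic orbit with $|w|\le C\varepsilon$. At a point where $|w|$ is maximal, (11) with $K=2$ gives
$$|w|^2\operatorname{Re}c_1(\mu(\varepsilon),0)=-\operatorname{Re}\lambda(\mu(\varepsilon))+O(\varepsilon^3)\ge c\varepsilon^2.$$
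Letting $\varepsilon\to0$ shows that $\operatorname{Re}c_1(j\beta,0)>0$. For $\mu=j\beta$ and small $\tau$, we conclude that $\frac d{dt}|w|\ge c|w|^3$ for small $w\ne0$. This proves instability. ∎

**Example 2.** The filter $g(s)=(s^2+s+2)/(s+1)^3$ is passive, since
$$\operatorname{Re}g(j\omega)=\frac{2(1-\omega^2)^2}{(1+\omega^2)^3}.$$
Its only critical frequency is $\omega=1$, where $G(j)=-3j/2$, and $\operatorname{Re}G(2j)>0$. Theorem 4 applies with $\beta=2/3$. This filter stabilizes the interior NE of every strictly contractive matrix game, yet it destabilizes both the zero-sum and the strictly contractive versions of (12) for small $\tau$.

## VI. Slow Oscillations Near the Boundary

It remains to show that $g(0)>0$ is necessary. Near a vertex, the scores of rare strategies can oscillate with large amplitude while the population state barely moves. We use this freedom at low frequency.

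**Theorem 5.** Let $g\not\equiv0$ be passive with $g(0)=0$. For every sufficiently large $n$, some strictly contractive $C^1$ game with $n+1$ strategies has a pure NE that is a limit of periodic orbits of (1) lying in $\operatorname{Int}(\Delta_{n+1})$.

*Proof.* There are an integer $d\ge1$ and $c_g>0$ such that $\operatorname{Re}g(j\omega)\sim c_g\omega^{2d}$ as $\omega\to0$. For all real $\omega$, we have $0\le\operatorname{Re}g(j\omega)\le C\omega^{2d}$. Also, $j\omega G(j\omega)$ is bounded and tends to $1$ as $\omega\to0$.

*Step 1: A limiting profile.* Let
$$u^\phi(\theta)=2H\cos\theta-\frac H4\cos(2\theta+\phi),\qquad Y=e^{u^\phi}.$$
Thus $u_1^\phi=H$ and $u_2^\phi=-He^{j\phi}/8$. For $\phi=0$, the profile is even and has its unique maximum at $\theta=0$. Hence $Y_k$ is real and $Y_k/Y_0\to1$ as $H\to\infty$. Fix $H$ so that $0<Y_1<2Y_2$ at $\phi=0$. Then
$$J(\phi):=\sum_{k=1}^2k^{2d+2}\operatorname{Re}(u_k^\phi\bar Y_k)$$
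satisfies $J(0)=H(Y_1-2^{2d-1}Y_2)<0$.

For $\phi$ near zero and $k=1,2$, put $\nu_k=jku_k^\phi/Y_k$. Differentiating $Y_0$ and using $\int_0^{2\pi}(u^\phi)'Y=0$ gives
$$\frac{dY_0}{d\phi}=|Y_2|^2\operatorname{Re}\nu_2=-|Y_1|^2\operatorname{Re}\nu_1.$$
The function $Y_0(\phi)$ is even and analytic. To see that it is not constant, expand it in monomials of $u^\phi_{\pm1},u^\phi_{\pm2}$. All terms are positive at $\phi=\pi$. At $\phi=0$ they have the same absolute values, and some are negative.

We can therefore fix a small $\phi_0>0$ with the following properties. On $[-\phi_0,\phi_0]$, we have $Y_1Y_2\ne0$ and $J<0$. At the two endpoints, $\operatorname{Re}(\nu_2-\nu_1)$ has opposite nonzero signs.

*Step 2: Exact periodic solutions.* Work in setting (B), with $n\ge5$ and $\varrho=\sqrt\omega$. Seek $u=u^\phi+h$, where $h\in\mathcal W_{d+1}$ has only harmonics $|k|\ge3$. Define
$$\mu_k=\frac{u_k^\phi}{G_kX_k}\qquad(k=1,2),$$
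extend by conjugation and periodicity, and set $\mu_k=0$ for $k\not\equiv\pm1,\pm2\pmod n$. Then (8) holds for $|k|=1,2$. The remaining equations form the fixed-point problem
$$h_k=(\omega G_k)(\mu_k/\omega)X_k\qquad(|k|\ge3).\tag{13}$$

For $h$ in a fixed small ball and $\omega$ small, $X_1$ and $X_2$ stay away from zero. Both $X$ and $\mu_k/\omega$ are then bounded and Lipschitz in $h$. The bounds are uniform in $n,\phi,\omega$, because $\|\mathcal A\|=1$. Only indices $|k|\ge n-2$ contribute to (13), and $|\omega G_k|\le C/|k|$. For large $n$, the right side of (13) is therefore a contraction of the ball. Its fixed point is continuous in $\phi$ and has norm $O(1/n)$.

Below, $o(1)$ refers to $1/n+\omega\to0$, uniformly in $|\phi|\le\phi_0$. We have $X=Y+o(1)$ in $\mathcal W_{d+1}$, and $\mu_k/\omega=\nu_k+o(1)$ for $k=1,2$. By the intermediate value theorem, we can choose $\phi$ so that $\operatorname{Re}\mu_1=\operatorname{Re}\mu_2=:-a$. Identity (9) becomes
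$$a\sum_kk(-\operatorname{Im}G_k)|X_k|^2=-\sum_kk\operatorname{Im}\mu_k\,\operatorname{Re}g(jk\omega)\,|X_k|^2,$$
where the sums run over positive $k\equiv\pm1,\pm2\pmod n$. The terms with $k>2$ are controlled by
$$\sum_{k\ge n-2}k^{2d+1}|X_k|^2\le\frac{\|X\|^2}{n-2}=o(1).$$
Consequently,
$$\frac a\omega\bigl(|Y_1|^2+|Y_2|^2+o(1)\bigr)=-c_g\omega^{2d+1}\bigl(J(\phi)+o(1)\bigr).$$
Thus $a>0$ for large $n$ and small $\omega$.

*Step 3: Strict contractivity.* Use the coordinates $y=(x_1,\dots,x_n)$, and let $\Gamma_\omega$ be the periodic orbit from Lemma 1. Let $\Pi$ be the orthogonal projection onto the span of the real and imaginary parts of $v^1,v^2$. The functional
$$\iota(y)=\varrho^{-1}\sum_ly_le^{-j\theta_l}$$
depends only on $\Pi y$. Along the orbit, with $\theta=\omega t$, it equals
$$\sum_{k\equiv1\ (\mathrm{mod}\ n)}X_ke^{jk\theta}=X_1e^{j\theta}+o(1)\quad\text{in }C^1.$$

Now fix a sufficiently large $n$. For all small $\omega$, $\iota$ does not vanish on $\Gamma_\omega$, and $\arg\iota$ maps the orbit diffeomorphically onto the circle. The orbit is smooth because it solves a smooth differential equation. Hence there is a smooth map $\Phi:\operatorname{ran}\Pi\to\ker\Pi$, vanishing near $0$, with $y-\Pi y=\Phi(\Pi y)$ on $\Gamma_\omega$. Indeed, one can take a function of $\arg\iota$ multiplied by a cutoff in $|\iota|$.

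Define
$$U(y)=\tfrac12|y-\Pi y-\Phi(\Pi y)|^2,\qquad f_\omega(y)=\frac n\varrho My-\tau\nabla U(y).$$
The gradient of $U$ vanishes on $\Gamma_\omega\cup\{0\}$, so the orbit persists and $f_\omega(0)=0$.

We have $\operatorname{sym}M=-a\Pi$. Relative to $\operatorname{ran}\Pi\oplus\ker\Pi$, and uniformly on the unit ball for fixed $\omega$,
$$-\operatorname{sym}\nabla f_\omega=\begin{bmatrix}(na/\varrho)I+O(\tau)&O(\tau)\\O(\tau)&\tau I\end{bmatrix}.$$
By a Schur complement, this is positive definite for small $\tau=\tau(\omega)>0$. Since $\|M\|=O(\omega)$, we can also arrange that $\|\nabla f_\omega\|=O(\sqrt\omega)$ on the unit ball.

The orbits avoid $0$ and satisfy $|y|=O(\sqrt\omega)$. Apply Lemma 2 along a sequence $\omega\to0$, with $F_0=0$. The resulting game $\mathcal G(x)=(f(y),0)$ is $C^1$ and strictly contractive. All its payoffs vanish at the vertex $y=0$. This vertex is therefore its NE, and it is a limit of periodic orbits. ∎

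**Example 3.** For $g(s)=s/(s+1)^2$, we have $\operatorname{Re}g(j\omega)=2\omega^2/(1+\omega^2)^2$. There is no critical frequency, so every regular interior NE of a strictly contractive game is LAS. Since $g(0)=0$, some strictly contractive game has a pure NE that is not LAS. Together with Example 2, this shows that the three conditions in Theorem 1 are distinct.

## VII. Conclusion

We characterized the stable, strictly proper rational filters for which payoff-based higher-order RD is locally asymptotically stable in all strictly contractive $C^1$ games. Apart from standard RD, they are the filters with $g(0)>0$ whose frequency response has positive real part wherever $G$ does not vanish. The gap between this condition and the passivity condition of [8] comes from nonlinear effects that the linearization does not detect.

Two finer questions remain. We have not determined the least number of strategies needed in Theorem 5, or in Theorem 3 when $G(2j\omega)=0$. We also do not know whether a filter with $g(0)=0$ and no critical frequency can fail at a singular interior equilibrium.
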